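# Compressed sensing with corrupted complex and vector observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse vector $x^*\in\mathbb R^n$ is observed through $m$ subgaussian measurements, of which only $g$ are reliable. The others carry arbitrary errors, fixed before the sensing matrix is drawn. For real scalar observations, the known guarantees need $g\gtrsim\sqrt{mk\ln n}$, and no stable decoder can avoid the factor $\sqrt m$. We show that this square root is peculiar to the real line. For complex observations, $g\gtrsim k\ln(en/k)\ln(em/g)$ suffices. For observations in $\mathbb R^r$ with $r\ge3$, $g\gtrsim k\ln(en/k)$ suffices, however many observations are corrupted. The decoder is a hard thresholding iteration. It converges geometrically to $x^*$ when the reliable observations are exact, and attains the minimax error when they are noisy. A matching lower bound shows that the logarithm in the complex case is necessary for stable recovery.

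## 1. Introduction

In compressed sensing with corruption, one observes $b=Ax^*+f^*$, where $x^*$ is $k$-sparse and the nonzero entries of $f^*$ may have any size. The standard decoder is the weighted $\ell_1$ minimization
$$\min_{x,f}\ \|x\|_1+\lambda\|f\|_1\quad\text{s.t.}\quad Ax+f=b.\tag{1.1}$$

Su [1] studies (1.1) for real matrices with independent, isotropic, subgaussian rows. His Theorem 2.2 lets a fixed $f^*$ corrupt a fraction of the entries arbitrarily close to one. If $g\le m/2$ entries are clean, its hypothesis amounts to
$$g\gtrsim\sqrt{m\,k\ln n}.\tag{1.2}$$
Thus additional corrupted observations must be paid for with additional clean ones. Section 4.2 of [1] points out a consequence: the admissible sparsity falls faster than $g$.

The applications that motivate [1] include MRI and radar, where an observation is a complex number. We ask whether (1.2) is still the right law when each observation is a complex number or a short vector.

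### 1.1 Motivating applications

We consider the model
$$b_i=A_ix^*+f_i^*\in\mathbb R^r,\qquad i=1,\dots,m,\tag{1.3}$$
and call $b_i$ a *packet*. We assume only that at least $g$ packets, at unknown positions, satisfy $|f_i^*|\le\sigma$. Exact observations correspond to $\sigma=0$. Two situations lead to $r>1$.

- **Complex data.** The in-phase and quadrature parts of a sample form a packet with $r=2$.
- **Grouped real data.** A sensor may send several readings in one message, an occlusion hides all three colours of a pixel, and a channel may fail in bursts.

### 1.2 Previous works

Correction of dense errors by (1.1) was studied by Wright and Ma [2], Li [3], and Nguyen and Tran [4]. Foygel and Mackey [5] treat structured corruption, including block-sparse corruption, by convex programming.

In statistics, the case $r=1$ of (1.3) is called regression with oblivious outliers [6–8]. Write $\alpha=g/m$. For Gaussian rows, d'Orsi et al. [8] obtain squared error $O(\sigma^2k\ln n/(\alpha^2m))$ under (1.2), and show that the factor $\alpha^{-2}$ is optimal. For $\sigma=0$, Diakonikolas et al. [9] prove that efficient statistical query algorithms still pay $\alpha^{-2}$, up to logarithms. The best guarantees we know for arbitrary corruption of short packets have this same dependence.

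More is possible when the errors are centred Gaussians with unknown variances. Compton and Schramm [10] lower the threshold for scalar regression in that model. Compton and Valiant [11] show that mean estimation becomes much easier with spherical Gaussian noise in two or more dimensions. This last result is the closest precedent we know for a gain from the dimension. Our errors, however, have no distributional structure.

### 1.3 Our contribution

We determine the price of corruption for every fixed $r$. It is the factor
$$\Lambda_1=\frac mg,\qquad \Lambda_2=\ln\frac{em}{g},\qquad \Lambda_r=1\quad(r\ge3).$$
For $r\ge2$ and $g\le m/2$, recovery with error $O(\sigma)$ is possible exactly when $g\gtrsim\Lambda_r\,k\ln(en/k)$. The optimal error is then of order $\sigma\sqrt{\Lambda_r\,k\ln(en/k)/g}$, and an efficient decoder attains it. In terms of the total number of observations:

| Observation | Observations needed for stable recovery |
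|---|---|
| real (known [8], for Gaussian rows and $k\le n^{0.99}$) | $\alpha^{-2}\,k\ln n$ |
| complex, or in $\mathbb R^2$ | $\alpha^{-1}\ln(e/\alpha)\,k\ln(en/k)$ |
| in $\mathbb R^r$, $r\ge3$ | $\alpha^{-1}\,k\ln(en/k)$ |

The idea is that an isotropic matrix averages the Hessian of a loss function into its Laplacian. The loss therefore need only be subharmonic. On the line, subharmonic means convex. From dimension two on, it also allows the slowly growing loss $\ln(R^2+|y|^2)$.

*Organization of paper.* Section 2 states the two theorems. Section 3 proves Theorem 2.1 from estimates established in Appendix C. Section 4 gives two illustrations, and Section 5 concludes. Appendix A collects standard subgaussian facts, and Appendix B proves Theorem 2.2.

## 2. Main results

*Notations.* We write $|\cdot|$ for the Euclidean norm of $\mathbb R^r$. The map $H_k$ keeps the $k$ entries of largest magnitude and sets the others to zero. The matrices $A_i\in\mathbb R^{r\times n}$ are independent and, for all unit vectors $\omega\in\mathbb R^r$ and $u\in\mathbb R^n$, satisfy
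$$\mathbb E\langle\omega,A_iu\rangle^2=1,\qquad \mathbb E\,e^{\theta\langle\omega,A_iu\rangle}\le e^{c\theta^2}\quad(\theta\in\mathbb R).\tag{2.1}$$
Unless stated otherwise, constants depend only on $r$ and $c$. We call $f^*$ *$(g,\sigma)$-admissible* if $|f_i^*|\le\sigma$ for at least $g$ indices.

Condition (2.1) holds if $A_i$ consists of $r$ independent, isotropic, subgaussian rows as in [1]. It also holds, with $r=2$, for a centred subgaussian complex row $a$ with $\mathbb Eaa^*=2I$ and $\mathbb Eaa^T=0$, such as a complex Gaussian row. Here we identify $\mathbb C$ with $\mathbb R^2$, which doubles $n$ and $k$.

### 2.1 Recovery with gross corruption in dimension two and higher

For $r\ge2$ and $R>0$, put
$$\psi_R(y)=\frac{y}{R^2+|y|^2},\qquad D_R(y)=\operatorname{div}\psi_R(y)=\frac{r-2}{R^2+|y|^2}+\frac{2R^2}{(R^2+|y|^2)^2}>0.$$

*Decoding scheme.* If $b=0$, return $0$. Otherwise do step 0, and then repeat steps 1 and 2 for $t=0,1,\dots$.

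0. "Initialization": Set $x_0=0$. Let $\tau_0$ be the least integer power of two with $\tau_0\ge\|b\|_2$, and let $\tau_t=2^{-t}\tau_0$.
1. "Choosing the scale": Let $y_i=b_i-A_ix_t$. Among the scales $R=2^j\tau_t$ with $1\le2^j\le2rm$, choose one that maximizes $\sum_iD_R(y_i)$.
2. "Approaching $x^*$": Set
$$x_{t+1}=H_k\left(x_t+\frac{\sum_iA_i^T\psi_R(y_i)}{\sum_iD_R(y_i)}\right).$$

Each iteration costs $O(mn+m\ln m)$ operations. Let $t_*$ be the first $t$ with $\tau_t<\sigma$, so that $t_*=\infty$ if $\sigma=0$.

**Theorem 2.1.** *Let $r\ge2$. There are constants $C_1,C_2$ with the following property. Let $0<\varepsilon<1$, fix a $(g,\sigma)$-admissible $f^*$, and put*
$$d=k\ln\frac{en}k+\ln\frac1\varepsilon,\qquad \eta=\sqrt{\frac{d\,\Lambda_r}{g}}.$$
*If $g\ge C_1d\Lambda_r$, then with probability at least $1-\varepsilon$, simultaneously for all $k$-sparse $x^*$ and all finite $t\le t_*$,*
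$$\|x_t-x^*\|_2\le C_2\,\eta\,\tau_t.\tag{2.2}$$
*In particular, $x_t$ converges geometrically to $x^*$ if $\sigma=0$, and $\|x_{t_*}-x^*\|_2\le C_2\eta\sigma$ if $\sigma>0$.*

#### Contribution and relevant previous works

For complex observations, Theorem 2.1 replaces the power of $m$ in (1.2) by a logarithm. For $r\ge3$, the number of corrupted packets appears neither in the hypothesis nor in the final error.

The theorem also applies to the real matrices of [1], after grouping consecutive rows in threes. Suppose that the clean entries of $b$ occur in runs of length at least five. A run of length $L\ge5$ contains at least $L/7$ complete groups. Hence $7C_1d$ clean entries suffice for every $m$. This is the usual order for compressed sensing with no corruption at all.

Iterative hard thresholding is due to Blumensath and Davies [12], and its use with the Lorentzian loss to Carrillo and Barner [13]. Geometrically shrinking scales appear in [6, 7]. The field $\psi_R$ is the one Stein used to prove inadmissibility of the usual normal mean estimator in dimension three [14], and Brown [15] related that phenomenon to transience of diffusions. What we add to these ideas is the rule in step 1 and its analysis under arbitrary corruption.

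### 2.2 A matching lower bound

**Theorem 2.2.** *Let $r\ge1$. There are constants $n_0$ and $c_1>0$ with the following property. Let $n\ge n_0$, $1\le k\le n$, $1\le g\le m/2$ and $\sigma>0$, and put*
$$\eta_0=\sqrt{\Lambda_r\,k\ln(en/k)/g}.$$
*For every decoder $\hat x(A,b)$, there are a $k$-sparse $x^*$ and a fixed $(g,\sigma)$-admissible $f^*$ such that, with probability at least $1/2$,*
$$\|\hat x-x^*\|_2\ge c_1\sigma\min\{\eta_0,\sqrt{\eta_0}\}.$$

For constant $\varepsilon$, the error in Theorem 2.1 is therefore optimal up to a constant, for every ensemble satisfying (2.1). Moreover, any decoder with error $O(\sigma)$ needs $\eta_0=O(1)$, which is the hypothesis of Theorem 2.1 up to a constant.

#### Contribution and connections to existing works

For $r=1$ the argument is that of [7, 8], and for $r\ge3$ it is the usual bound for sparse regression. The new case is $r=2$. Following Huber's principle [16], we look for an error distribution with small Fisher information. In the plane, a common Gaussian distribution does not produce the logarithm. We use the square of a truncated logarithmic potential as the density.

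## 3. Proof of Theorem 2.1

*Notations.* Write $f_i=f_i^*$ and $\Lambda=\Lambda_r$. Since $f^*$ is fixed, we may relabel the packets so that $|f_1|\le\dots\le|f_m|$. Let $\Sigma$ be the set of $2k$-sparse unit vectors, and let $\|w\|_*=\max_{u\in\Sigma}\langle u,w\rangle$. Define
$$\kappa(R)=\sum_iD_R(f_i),\qquad K=K(\tau)=\sup_{j\ge0}\kappa(2^j\tau),\qquad W(\tau)=\sum_i\frac{\tau^2}{\tau^2+|f_i|^2}.$$

The first lemma is deterministic. It says that errors cannot crowd around the origin without creating curvature that the decoder can use.

**Lemma 3.1.** *Let $\tau>0$ and $\tau\ge\sigma$. The supremum defining $K$ is attained with $2^j\le2rm$, and*
$$K\tau^2\ge\frac g2,\qquad \frac1{\tau^2+|f_i|^2}\le\frac{8K}{\max\{i,g\}},\qquad W(\tau)\le8\Lambda K\tau^2.\tag{3.1}$$

Proof: We have $0<D_R\le r/R^2$ everywhere, and $D_R(y)\ge1/(2R^2)$ for $|y|\le R$. Taking $R=\tau$ gives the first inequality. If $2^j>2rm$, then $\kappa(2^j\tau)<1/(2\tau^2)\le\kappa(\tau)$, so these scales can be ignored.

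Next, let $R$ be the least number $2^j\tau$, $j\ge0$, with $R\ge|f_i|$. Then $R^2\le4(\tau^2+|f_i|^2)$, and at least $\max\{i,g\}$ errors have norm at most $R$. Thus $K\ge\max\{i,g\}/(2R^2)$, which gives the second inequality.

For $r=2$, the third inequality follows by summation, since $\sum_i1/\max\{i,g\}\le\ln(em/g)$. For $r\ge3$, it follows from $D_\tau(y)\ge1/(\tau^2+|y|^2)$. ∎

If the current error is $v=x^*-x_t$, then $y_i=f_i+A_iv$. Let $\psi_R'$ be the Jacobian of $\psi_R$, and put
$$\xi_R=\sum_iA_i^T\psi_R(f_i),\qquad M_R=\sum_iA_i^T\psi_R'(f_i)A_i-\kappa(R)I,\qquad \hat\kappa(R,v)=\sum_iD_R(f_i+A_iv).$$
Define the Taylor remainder $E_R(v)$ by
$$\sum_iA_i^T\psi_R(f_i+A_iv)=\kappa(R)v+\xi_R+M_Rv+E_R(v).\tag{3.2}$$

Appendix C provides constants $C_0\ge1$ and $\gamma>0$ such that, when $g/d$ exceeds a large constant, the following holds with probability at least $1-\varepsilon$. For every integer power of two $\tau\ge\sigma$, every $R\ge\tau$, and every $2k$-sparse $v$ with $\|v\|_2\le\gamma\tau$,
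$$\|\xi_R\|_*\le C_0\eta K\tau,\tag{3.3a}$$
$$\|M_Rv\|_*\le K\|v\|_2/25,\tag{3.3b}$$
$$\|E_R(v)\|_*\le K\|v\|_2/25,\qquad|\hat\kappa(R,v)-\kappa(R)|\le K/25.\tag{3.3c}$$
In addition, for every $k$-sparse $x^*$,
$$\|b\|_2\ge\sqrt m\,\|x^*\|_2.\tag{3.3d}$$

We work on this event. Take $C_2=12C_0$, and take $C_1$ so large that $C_2\eta\le\gamma$. If $b=0$, then $x^*=0$ by (3.3d). Otherwise (3.3d) gives (2.2) for $t=0$, because $\eta\ge m^{-1/2}$.

Suppose that (2.2) holds for some $t<t_*$. Then (3.3) applies with $\tau=\tau_t$ and $v=x^*-x_t$. By Lemma 3.1 and (3.3c), the scale $R$ chosen in step 1 satisfies $\hat\kappa:=\hat\kappa(R,v)\ge24K/25$. Let $z$ be the argument of $H_k$ in step 2. By (3.2),
$$\|z-x^*\|_*=\frac{\|(\kappa(R)-\hat\kappa)v+\xi_R+M_Rv+E_R(v)\|_*}{\hat\kappa}\le\frac{\|v\|_2}8+\frac{25}{24}C_0\eta\tau_t.$$

Let $T$ be the union of the supports of $x^*$ and $x_{t+1}$. Since $x_{t+1}$ is a best $k$-sparse approximation of $z$, we have $\|x_{t+1}-z_T\|_2\le\|x^*-z_T\|_2$. Therefore
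$$\|x_{t+1}-x^*\|_2\le2\|z-x^*\|_*\le\tfrac14\|v\|_2+3C_0\eta\tau_t\le6C_0\eta\tau_t=C_2\eta\tau_{t+1}.$$
The theorem follows by induction. ∎

Two comments concern stopping.

- **Finite termination.** Suppose that $\sigma=0$ and that exactly $g$ packets are clean. Eventually the error is below both $\min_{x_j^*\ne0}|x_j^*|$ and $\min_{f_i\ne0}|f_i|/(2\max_l\|A_l\|)$. Then the support of $x_t$ contains that of $x^*$, and the $g$ smallest residuals identify the clean packets. By (C.1) with $j=g$, their equations determine $x^*$ on that support.
- **Unknown $\sigma$.** If $g$ is known, return $x_t$ at the first $t$ with $\|x_{t+1}-x_t\|_2>2C_2\eta\tau_t$, or return the limit if there is no such $t$. By (2.2), this rule does not stop before $t_*$. Later accepted steps have total length at most $4C_2\eta\sigma$, so the error is at most $5C_2\eta\sigma$.

## 4. Illustrations

In place of simulations, we give two calculations that explain the design of the decoder.

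### 4.1 Weighted $\ell_1$ minimization keeps the square root

**Proposition 4.1.** *Suppose that $A_i^T\omega$ is standard Gaussian for every unit $\omega$. Fix $x^*$ with exactly $k\ge4$ nonzero entries and $f^*$ with exactly $g<m$ zero packets. The probability that $x^*$ minimizes $\|x\|_1+\lambda\sum_i|b_i-A_ix|$ for some $\lambda>0$ is at most*
$$g\sqrt{\frac{r}{(m-g)(k-3)}}.$$

Proof: Let $T$ be the support of $x^*$. Optimality gives vectors $h_i$ with $|h_i|\le1$, equal to $f_i/|f_i|$ when $f_i\ne0$, such that $\lambda(\sum_iA_i^Th_i)_T=\operatorname{sgn}(x^*)_T$.

Let $\zeta$ be the projection of $\sum_{f_i\ne0}A_i^Th_i$ onto the subspace of $\mathbb R^T$ orthogonal to $\operatorname{sgn}(x^*)$. Pairing the optimality condition with $u=\zeta/\|\zeta\|_2$ gives
$$\|\zeta\|_2\le\sum_{f_i=0}|A_iu|.$$
Given $\zeta$, the right side has mean at most $g\sqrt r$. The probability of this inequality is thus at most $g\sqrt r\,\mathbb E\|\zeta\|_2^{-1}$. Finally, $\|\zeta\|_2^2\sim(m-g)\chi^2_{k-1}$ and $\mathbb E(1/\chi^2_{k-1})=1/(k-3)$. ∎

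So this packet version of (1.1) needs $g\gtrsim\sqrt{mk}$ for every fixed $r$, even with the best weight.

### 4.2 The scale has to be chosen

Let $r=2$. Take $g\le m/2$ zero errors, and put the others on a circle of radius $\rho=\tau(m/g)^{1/4}$. At $x^*$, each coordinate of the step with scale $R$ has variance $\sum_i|\psi_R(f_i)|^2/\kappa(R)^2$.

For the obvious choice $R=\tau$, this is of order $(\tau^2/g)\sqrt{m/g}$, which loses a power of $m$. For $R\asymp\rho$, it is of order $(\tau^2/g)\sqrt{g/m}$. At the larger scale the corrupted packets themselves supply the curvature, and step 1 detects this.

## 5. Conclusions and future work

When only a fraction $\alpha$ of the observations is reliable, the cost of stable recovery is $\alpha^{-2}$ on the line, $\alpha^{-1}\ln(e/\alpha)$ in the plane, and $\alpha^{-1}$ in every higher dimension. One simple iteration attains the last two rates.

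Theorem 2.2 concerns $\sigma>0$. We do not know whether an efficient decoder can avoid the planar logarithm when the reliable observations are exact. It would also be useful to have an analogue of Theorem 2.1 for partial Fourier matrices, which do not satisfy (2.1) with a bounded $c$.

## Appendix A—Subgaussian variables

**Lemma A.1** (tails).

*(a) If $X_i$ are independent and $\mathbb Ee^{\theta X_i}\le e^{cq_i\theta^2}$ for all real $\theta$, then*
$$\mathbb P\Big(\max_j\Big|\sum_{i\ge j}X_i\Big|>s\Big)\le2\exp\Big(-\frac{s^2}{4c\sum_iq_i}\Big).$$

*(b) There is a constant $a>0$ such that the following holds for all fixed unit vectors $u$ and $\omega_i$. First, $\mathbb Ee^{4a|A_iu|^2}\le2$. Second, for either of the sequences $Y_i=|A_iu|^2-r$ and $Y_i=\langle\omega_i,A_iu\rangle^2-1$,*
$$\mathbb P\Big(\Big|\sum_{i\le j}Y_i\Big|>s\Big)\le2\exp\big(-a\min\{s^2/j,s\}\big).$$

Part (a) is the Chernoff bound combined with Doob's maximal inequality. Part (b) follows from the fact that squares of subgaussian variables are subexponential, and from Bernstein's inequality [17, Lemma 5.14 and Proposition 5.16].

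**Lemma A.2** (nets). *There is a set $\mathcal N$ of at most $\exp(13k\ln(en/k))$ unit vectors such that, for every seminorm $p$ and every symmetric matrix $P$,*
$$\max_\Sigma p\le2\max_{\mathcal N}p,\qquad \max_{u,v\in\Sigma}|u^TPv|\le2\max_{u\in\mathcal N}|u^TPu|.$$

Proof: For each support of size $s=\min\{4k,n\}$, take a $1/4$-net of its unit sphere with at most $9^s$ points. The union has at most $(9en/k)^{4k}$ points. Any two vectors of $\Sigma$ lie in one such sphere, so the usual net estimates apply [17, Lemmas 5.2–5.4]. ∎

## Appendix B—Proof of Theorem 2.2

By scaling, we may take $\sigma=1$.

**Lemma B.1.** *There are densities $p_1,\dots,p_m$ on $\mathbb R^r$ such that independent errors $f_i\sim p_i$ are $(g,1)$-admissible with probability at least $0.9$, and*
$$\mathrm{KL}\big(p_i(\cdot-h)\,\|\,p_i\big)\le I_i(|h|^2+|h|^3)\quad\text{for all }h,\qquad \sum_iI_i\le Cg/\Lambda_r.$$

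Proof: First take $p_i=N(0,I/(20r))$ for $i\le2g$, and $p_i=N(0,mI)$ otherwise. Among the first $2g$ errors, the expected number outside the unit ball is at most $g/10$. Markov's inequality gives admissibility with probability at least $0.9$. Also $\sum_iI_i\le20rg+1$. This settles $r\ge3$, and it settles $r\le2$ when $m/g$ is bounded by any fixed constant.

Now let $m/g$ be large. We use a common density $p$ that gives mass at least $20g/m$ to the unit ball. The number of errors in the ball then has mean $\mu\ge20g$ and variance at most $\mu$. It is below $g$ with probability at most $\mu/(\mu-g)^2<0.1$.

For $r=1$, take $p=N(0,L^2)$ with $L=m/(50g)\ge1$. The mass condition holds, and $\sum_iI_i=m/(2L^2)=1250g^2/m$.

For $r=2$ and $L\ge2$, take
$$\phi(y)=\ln\Big(1+\frac{L^2}{1+|y|^2}\Big),\qquad p=\frac{\phi^2}Z,\qquad Z=\pi L^2\int_{L^{-2}}^\infty\ln^2(1+1/s)\,ds\asymp L^2.$$
The mass of the unit disc is continuous in $L$ and of order $L^{-2}\ln^2L$. Choose $L$ so that it equals $20g/m$. Then
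$$L^{-2}\ln^2L\asymp g/m,\qquad \Lambda_2\le C\ln L.\tag{B.1}$$

We have
$$|\nabla\phi(y)|=\frac{2|y|}{1+|y|^2}\cdot\frac{L^2}{1+L^2+|y|^2},\qquad \int|\nabla\phi|^2\le4\pi\int_1^\infty\frac{L^4\,ds}{s(s+L^2)^2}\le C\ln L.$$
Since $\ln(1+s)\ge s/(1+s)$, we also have $|\nabla\phi|\le\phi$. Thus $\ln\phi$ is 1-Lipschitz.

For distinct $s,s'>0$ and $\ell=|\ln(s/s')|$,
$$(s^2-s'^2)\ln(s/s')=(s-s')^2\,\ell\coth(\ell/2)\le(s-s')^2(2+\ell).$$
Write $\phi_h=\phi(\cdot-h)$. Bounding the divergence by its symmetrization gives
$$\mathrm{KL}\big(p(\cdot-h)\,\|\,p\big)\le\frac2Z\int(\phi_h^2-\phi^2)\ln\frac{\phi_h}\phi\le\frac{2(2+|h|)}Z\int(\phi_h-\phi)^2\le\frac{2(2+|h|)|h|^2}{Z}\int|\nabla\phi|^2.$$
We may therefore take $I_i=CL^{-2}\ln L$. By (B.1), this is at most $C'g/(m\Lambda_2)$. ∎

**Proof of Theorem 2.2.** For $s<n$, there are at least $(n/4s)^{s/2}$ subsets of $\{1,\dots,n\}$ of size $s$ whose pairwise intersections have size less than $s/2$ [18, Lemma 10.12]. Take $s=\min\{k,\lfloor n/8\rfloor\}$. The normalized indicator vectors $u_1,\dots,u_\nu$ are $k$-sparse and more than $1$ apart, and $\ln\nu\ge c'k\ln(en/k)$. In particular, $\nu\ge32$ if $n_0$ is large.

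Let $\beta=2c_1\min\{\eta_0,\sqrt{\eta_0}\}$ with $c_1\le1/2$. Then $\beta^2+\beta^3\le8c_1^2\eta_0^2$. Draw $x^*$ uniformly from the vectors $\beta u_j$, and draw $f^*$ from Lemma B.1, independently of each other and of $A$.

Let $P_j$ be the law of $(A,b)$ given $x^*=\beta u_j$, and let $P_0$ be its law for the zero signal. By (2.1), the second and third moments of $|A_iu_j|$ are bounded. Hence, for small $c_1$,
$$\mathrm{KL}(P_j\|P_0)\le C\frac g{\Lambda_r}(\beta^2+\beta^3)\le8Cc_1^2\,k\ln\frac{en}k\le\frac15\ln\nu.$$

Fano's inequality gives $\|\hat x-x^*\|_2\ge\beta/2$ with probability at least $1-\frac15-\frac{\ln2}{\ln\nu}\ge\frac35$. So with probability at least $1/2$, this error occurs and $f^*$ is admissible. Averaging over $(x^*,f^*)$ yields a fixed pair with the required property. ∎

## Appendix C—Supporting lemmas of Theorem 2.1

We keep the notation of Section 3 and assume that $g/d$ exceeds a sufficiently large constant. Each of the four lemmas discards an event of probability at most $\varepsilon/4$. Put $\rho_i=(R^2+|f_i|^2)^{1/2}$. Let $\omega_i=f_i/|f_i|$, or any fixed unit vector if $f_i=0$.

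### C.1 Bounding $\xi_R$

**Lemma C.1.** *Estimate (3.3a) holds with probability at least $1-\varepsilon/4$.*

Proof: We may assume $f^*\ne0$. Put $G=g\Lambda$ and
$$Q(\tau)=\sum_i\frac{\tau^2|f_i|^2}{(\tau^2+|f_i|^2)^2}\le W(\tau),\qquad \pi(\tau)=\frac{G\,Q(\tau)}{(G+W(\tau))^2}\le1.$$
Termwise comparison gives $W(2\tau)-W(\tau)\ge\frac34Q(\tau)$ and $W(2\tau)\le4W(\tau)$. Hence
$$\frac3{16}\pi(\tau)\le\frac G{G+W(\tau)}-\frac G{G+W(2\tau)}.$$
The sum of $\pi(\tau)$ over all integer powers of two is therefore at most $16/3$. This allows a union bound over infinitely many scales.

Fix $\tau$ and $u\in\mathcal N$, and let $X_i=\tau\langle A_iu,\psi_\tau(f_i)\rangle$. For $R\ge\tau$,
$$\psi_R(f_i)=\beta_i\psi_\tau(f_i),\qquad \beta_i=\frac{\tau^2+|f_i|^2}{R^2+|f_i|^2},\qquad 0<\beta_1\le\dots\le\beta_m\le1.$$
Summation by parts gives $\tau|\langle u,\xi_R\rangle|\le\max_j|\sum_{i\ge j}X_i|$ for all $R\ge\tau$ at once. By Lemma A.1(a), this maximum exceeds $\sqrt{68cd/G}\,(G+W(\tau))$ with probability at most
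$$2e^{-17d/\pi(\tau)}\le2\pi(\tau)e^{-17d}.$$
The sum over $\tau$ and $u$ is at most $11|\mathcal N|e^{-17d}\le\varepsilon/4$.

For $\tau\ge\sigma$, (3.1) gives $G+W(\tau)\le10\Lambda K\tau^2$. Outside the exceptional event, Lemma A.2 now yields
$$\|\xi_R\|_*\le20\sqrt{68c}\,\sqrt{\frac d{g\Lambda}}\;\Lambda K\tau\le C_0\eta K\tau.\qquad∎$$

### C.2 Bounding $M_R$

**Lemma C.2.** *Estimate (3.3b) holds with probability at least $1-\varepsilon/4$.*

Proof: Let $\delta=1/8000$ and $h_j=g^{1/4}(g+j)^{3/4}$. Put
$$P_j=\sum_{i\le j}(A_i^TA_i-rI),\qquad P_j'=\sum_{i\le j}(A_i^T\omega_i\omega_i^TA_i-I).$$
Both $h_j^2/j$ and $h_j$ are at least $\sqrt{g(g+j)}$. By Lemmas A.1(b) and A.2, the event
$$|u^TP_jv|\le\delta h_j,\qquad|u^TP_j'v|\le\delta h_j\qquad(u,v\in\Sigma,\ 1\le j\le m)\tag{C.1}$$
fails with probability at most
$$4|\mathcal N|\sum_{j\ge1}e^{-a'\sqrt{g(g+j)}}\le4|\mathcal N|\int_1^\infty2gs\,e^{-a'gs}\,ds\le C|\mathcal N|e^{-a'g}\le\varepsilon/4,$$
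where $a'=a\delta^2/4$.

Assume (C.1). Let $w_j$ be any nonincreasing sequence with $0\le w_j\le16K/(g+j)$. Summation by parts gives
$$\Big|\sum_jw_j\,u^T(P_j-P_{j-1})v\Big|\le\delta\Big(w_1h_0+\sum_jw_j(h_j-h_{j-1})\Big)\le16\delta K\Big(1+\int_0^\infty\frac{3g^{1/4}\,ds}{4(g+s)^{5/4}}\Big)=64\delta K.$$
The same bound holds for $P'$.

By (3.1), both $w_i=\rho_i^{-2}$ and $w_i=R^2\rho_i^{-4}$ are sequences of this kind. Moreover,
$$\psi_R'(f_i)=\rho_i^{-2}I-2\rho_i^{-2}\omega_i\omega_i^T+2R^2\rho_i^{-4}\omega_i\omega_i^T,$$
and the trace of this matrix is $D_R(f_i)$. So $M_R$ is a combination of three of the sums above, with coefficients $1,-2,2$. Thus $|u^TM_Rv|\le320\delta K=K/25$ for all $u,v\in\Sigma$. ∎

### C.3 Bounding $E_R(v)$ and $\hat\kappa-\kappa$

**Lemma C.3.** *For a sufficiently small constant $\gamma$, estimate (3.3c) holds with probability at least $1-\varepsilon/4$.*

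Proof: Let $\delta\in(0,1)$ be a constant to be chosen, depending only on $r$. With $a$ from Lemma A.1, choose $B\ge1$ such that
$$\int_0^\infty e^{-aB(1+s)^{1/4}}ds\le a\delta/4.$$
For an integer $N\ge g$, put $\ell_i=B(1+i/N)^{1/4}$. We first show that, with probability at least $1-\varepsilon/4$,
$$\sum_i(|A_iu|^2-\ell_i)_+\le\delta N\qquad\text{for all }u\in\Sigma\text{ and all }N\ge g.\tag{C.2}$$

The left side equals $\max_S\sum_{i\in S}(|A_iu|^2-\ell_i)$. Apply Lemma A.2 to each seminorm $(\sum_{i\in S}|A_iu|^2)^{1/2}$. This bounds the left side by $\max_{u\in\mathcal N}F(u)$, where $F(u)=\sum_i(4|A_iu|^2-\ell_i)_+$. For fixed $u$,
$$\mathbb Ee^{aF(u)}\le\prod_i(1+2e^{-a\ell_i})\le e^{a\delta N/2}.$$
Hence $\mathbb P(F(u)>\delta N)\le e^{-a\delta N/2}$. Summing over $\mathcal N$ and $N\ge g$ proves (C.2).

Now assume (C.2), and let $\tau,R,v$ be as in (3.3c), with $v\ne0$. Take $N=\lceil8KR^2\rceil$. By (3.1),
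$$g\le N\le10KR^2,\qquad \rho_i^2\ge\max\Big\{R^2,\frac i{8K}\Big\}\ge\frac{R^2}2\Big(1+\frac iN\Big).\tag{C.3}$$
Fix $u\in\Sigma$, and put $z_i=A_iv$ and $\mu_i=\max\{|A_iu|,\,|z_i|/\|v\|_2\}$. Call $i$ *large* if $\mu_i^2>2\ell_i$, and *small* otherwise. Applying (C.2) to $u$ and to $v/\|v\|_2$ gives
$$\sum_{i\text{ large}}\mu_i^2\le4\delta N,\qquad\#\{i\text{ large}\}\le2\delta N.\tag{C.4}$$
For the small indices, (C.3) gives
$$\sum_{i\text{ small}}\frac{\max\{\mu_i,\mu_i^3\}}{\rho_i^3}\le\frac{8B^{3/2}}{R^3}\sum_{i\ge1}\Big(1+\frac iN\Big)^{-9/8}\le\frac{64B^{3/2}N}{R^3}.\tag{C.5}$$

Set $\gamma=\delta/(4B^{3/2})$. For small $i$, we have $|z_i|\le\gamma R\sqrt{2\ell_i}\le2\gamma\sqrt B\,\rho_i\le\rho_i/2$. Hence $(R^2+|y|^2)^{1/2}\ge\rho_i/2$ on the segment from $f_i$ to $f_i+z_i$.

The map $(R,y)\mapsto\psi_R(y)$ is smooth away from the origin and homogeneous of degree $-1$. Its derivatives of order $j=1,2$ are therefore bounded by $C_r(R^2+|y|^2)^{-(j+1)/2}$. Here and below, $C_r$ denotes constants depending only on $r$. Write
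$$e_i=\psi_R(f_i+z_i)-\psi_R(f_i)-\psi_R'(f_i)z_i,\qquad e_i'=D_R(f_i+z_i)-D_R(f_i).$$
For small $i$, Taylor's theorem gives $|e_i|\le C_r|z_i|^2/\rho_i^3$ and $|e_i'|\le C_r|z_i|/\rho_i^3$. For every $i$, we have $|e_i|\le C_r|z_i|/R^2$ and $|e_i'|\le r/R^2$.

Combining these bounds with (C.3)–(C.5) and $\|v\|_2\le\gamma R$, we obtain
$$\frac{\sum_i|A_iu|\,|e_i|}{\|v\|_2}+\sum_i|e_i'|\le C_r(\gamma B^{3/2}+\delta)\frac N{R^2}\le20C_r\delta K.$$
Choose $\delta$ so that the right side is at most $K/25$. Since $E_R(v)=\sum_iA_i^Te_i$ and $\hat\kappa(R,v)-\kappa(R)=\sum_ie_i'$, this proves (3.3c). ∎

### C.4 The initial scale

**Lemma C.4.** *On the event (C.1), estimate (3.3d) holds outside an event of probability at most $\varepsilon/4$.*

Proof: Let $A$ be the matrix obtained by stacking the $A_i$. Since $r\ge2$ and $h_m\le2m$, (C.1) gives $\|Ax^*\|_2^2\ge\frac32m\|x^*\|_2^2$. This suffices if $f^*=0$.

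Otherwise let $q=f^*/\|f^*\|_2$. By Lemmas A.1(a) and A.2, $\|A^Tq\|_*\le C\sqrt d$ with probability at least $1-\varepsilon/4$. Projecting $b$ onto $q^\perp$ gives
$$\|b\|_2^2\ge\|Ax^*\|_2^2-\langle Ax^*,q\rangle^2\ge\big(\tfrac32m-C^2d\big)\|x^*\|_2^2\ge m\|x^*\|_2^2,$$
because $m\ge g\ge2C^2d$. ∎

A union bound over Lemmas C.1–C.4 establishes (3.3).
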